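\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathrm e}
\newcommand{\I}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\codim}{codim}

\title{Phase Retrieval from $4d-4$ Dynamical Samples\\
for Every Invertible System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a signal in $\C^d$ from the moduli of
space-time samples of its evolution under a known matrix. Beinert and
Hasannasab proved that all signals can be recovered from quadratically
many samples if the matrix generates a full-spark frame. We show that
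$4d-4$ samples suffice for \emph{every} invertible matrix. They may be
taken with almost any choice of $4m+4$ sampling vectors, where $m$ is
the largest geometric multiplicity of an eigenvalue. In particular,
eight vectors are enough whenever an invertible matrix admits a
dynamical frame. With twice as many samples, polarization reduces the
recovery of every signal to one linear system. The numbers of samples
and of sampling vectors are both optimal up to additive logarithmic
terms, and invertibility cannot be dropped.
\end{abstract}

\section{Introduction}

Phase retrieval asks for a signal of which only the moduli of linear
measurements are known. A family $\{f_n\}\subset\C^d$ \emph{does phase
retrieval} if the numbers $|\ip{x}{f_n}|$ determine every $x\in\C^d$ up
to global phase. When the vectors can be chosen freely, $4d-4$ generic
ones suffice \cite{CEHV}, and no family has fewer than $4d-O(\log d)$
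elements \cite{HMW}. In dynamical sampling \cite{ACMT}, most of this
freedom is absent. The signal evolves as $(A^*)^\ell x$ under a
prescribed matrix $A\in\C^{d\times d}$, and we only choose a few sampling
vectors $\Phi=(\phi_0,\dots,\phi_{r-1})$. The data are
\begin{equation}\label{eq:samples}
 |\ip{(A^*)^\ell x}{\phi_j}|=|\ip{x}{f_{\ell r+j}}|,
 \qquad f_{\ell r+j}:=A^\ell\phi_j\qquad(\ell\ge0,\ 0\le j<r).
\end{equation}

Our starting point is the main theorem of Beinert and Hasannasab
\cite{BH21}. It states that, if $\{A^\ell\phi\}_{\ell=0}^{L-1}$ has full
spark and $L\ge d^2/4+d/2$, then every signal can be recovered with the
three sampling vectors $\phi$ and $\phi+\e^{\I\alpha_k}A\phi$, $k=1,2$,
where $\alpha_1-\alpha_2\notin\pi\mathbb Z$. Their variant with more
sampling vectors shortens the observation time, but the number of
samples remains quadratic. Without full spark the scheme can fail for all
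$L$. For the cyclic shift with $d\ge4$ and $\phi=e_0$, it does not
distinguish $e_0+e_2$ from $e_0-e_2$.

The other results known to us restrict the spectrum as well. In
\cite{BHProny}, one vector and $d^2$ samples are shown to suffice if the
products $\lambda_j\bar\lambda_k$ of the eigenvalues are pairwise
distinct. The linear counts in that paper use sampling vectors of small
spectral support, hence many of them. For real signals, the complement
property is exploited in \cite{AKT}, and Rajaei \cite{Raj} has recently
found sharp linear bounds for real spectra. Kech \cite{Kech} obtains
linear counts in quantum tomography under simplicity assumptions on the
spectrum of the evolution, with generic measurement operators that are
not of rank one.

In this paper, $A$ is an arbitrary invertible matrix. It may be periodic
and may have Jordan blocks or repeated eigenvalues. Let $m$ be the
largest dimension of an eigenspace of $A$. Our main result,
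Theorem~\ref{thm:main}, says that for $r\ge4m+4$ and almost all $\Phi$,
the first $4d-4$ samples in \eqref{eq:samples} determine every signal.
Thus the bound of \cite{CEHV}, which is the case $r\ge4d-4$, survives
under every invertible dynamics. In the setting of \cite{BH21}, we have
$m=1$. At the price of eight sampling vectors instead of three, full
spark is no longer needed, and the observation time drops from about
$d^2/4$ to $\lfloor d/2\rfloor$. We also keep the constructive character
of \cite{BH21}: from $8d-8$ samples, every signal is found by linear
algebra.

The proof counts dimensions of incidence sets, a method used for frames
in \cite{BCE,CEHV} and for evolving observables in \cite{Kech}. The
difficulty is that the samples taken with one vector give dependent
quadratic equations. We sort the planes spanned by two competing signals
by the growth of their orbits. Planes with slowly growing orbits are
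rare, and a normal form makes enough of the equations triangular to
exclude each class.

Section~\ref{sec:pre} collects the tools. Section~\ref{sec:planes}
classifies and counts the planes, and Section~\ref{sec:vectors} bounds
the set of sampling vectors that fail on a given plane. The recovery
theorems and the lower bounds are proved in Section~\ref{sec:pr}.

\section{Preliminaries}\label{sec:pre}

Throughout, $d\ge2$, the inner product is linear in its first argument,
and $B:=A^*$. The largest dimension of an eigenspace of $B$ is again $m$.

\subsection{Polarization and Ambiguities}

Polarization was used for phase retrieval in \cite{ABFM}. We need the
following form, which is trivial if $z_1z_2=0$.

\begin{lemma}[Polarization, see {\cite[Sec.~2.1]{BH21}}]\label{lem:pol}
Let $\alpha_1,\alpha_2\in\R$ with $\alpha_1-\alpha_2\notin\pi\mathbb Z$.
From $|z_1|$, $|z_2|$ and $|z_1+\e^{\I\alpha_k}z_2|$, $k=1,2$, one
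obtains $\bar z_1z_2$ by solving a real $2\times2$ system, and hence the
pair $(z_1,z_2)\in\C^2$ up to a common unimodular factor.
\end{lemma}

The next lemma is a version of the rank-two criterion in \cite{BCMN}.

\begin{lemma}[Ambiguities]\label{lem:amb}
Suppose that no linearly independent $u,v\in\C^d$ satisfy
$\operatorname{Im}(\ip{u}{f_n}\overline{\ip{v}{f_n}})=0$ for all $n$.
Then $\{f_n\}$ spans $\C^d$ and does phase retrieval.
\end{lemma}

\begin{proof}
A vector $u\ne0$ orthogonal to all $f_n$ would satisfy the equations with
every $v$, so the family spans. If $x$ and $y$ have the same samples,
then $u=x-y$ and $v=\I(x+y)$ satisfy the equations. Hence $x$ and $y$ are
linearly dependent, say $y=cx$. Since the family spans, $|c|=1$ or
$x=y=0$.
\end{proof}

\subsection{Semialgebraic Sets}

We identify $\C^n$ with $\R^{2n}$. The symbols $\dim$ and $\codim$ refer
to real semialgebraic dimension, and $\dim_\C$ to complex vector spaces.
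The sets below are defined by polynomial conditions, rank conditions and
quantifiers, so they are semialgebraic. The dimension of a finite union
is the largest dimension of its members, and sets of positive codimension
have Lebesgue measure zero. For a continuous semialgebraic map
$g\colon X\to Y$, Hardt's triviality theorem \cite[Sec.~9.3]{BCR} gives:
\begin{itemize}
\item[(D1)] If all fibres have dimension at most $k$, then
 $\dim X\le\dim Y+k$.
\item[(D2)] If all non-empty fibres have dimension at least $k$, then
 $\dim g(X)\le\dim X-k$.
\end{itemize}

\section{Orbits of Planes}\label{sec:planes}

For a subspace $E\subset\C^d$, let $K_n(E):=E+BE+\dots+B^{n-1}E$, and let
$K(E)$ be the union of these spaces. We write $K(a)$ and $K(a,b)$ if $E$
is spanned by $a$ or by $a,b$. A \emph{plane} is a subspace with
$\dim_\C E=2$. Since $B$ induces a surjection from $K_n/K_{n-1}$ to
$K_{n+1}/K_n$, the increments of the dimension do not increase. Every
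plane therefore has unique \emph{indices} $1\le p\le q$ with
\[
 \dim_\C K_n(E)=\min\{n,p\}+\min\{n,q\}\qquad(n\ge0).
\]
These are the controllability indices of linear systems theory
\cite{Kai}. Note that $K(E)=K_q(E)$.

We call $E$ \emph{degenerate} if $p<q$ and some $a\in E$ satisfies
$\dim_\C K(a)=p$. All other planes are \emph{regular}. In the degenerate
case, we complete such a vector $a$ to a basis $a,b$ of $E$. The $p+q$
vectors
\begin{equation}\label{eq:degbasis}
 a,\ Ba,\ \dots,\ B^{p-1}a,\qquad b,\ Bb,\ \dots,\ B^{q-1}b
\end{equation}
span $K(E)$ and are thus linearly independent.

For regular planes we have the following substitute. Given an ordered
basis $w_1,\dots,w_d$ of $\C^d$, the \emph{height} $h(w)$ of $w\ne0$ is
the largest index of a non-zero coefficient of $w$.

\begin{lemma}[Triangular form]\label{lem:tri}
Let $E$ be regular with indices $p\le q$. There are a basis $a,b$ of $E$
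and an ordered basis of $\C^d$ such that, for $\ell=0,\dots,q-1$, the
vectors $B^\ell a$ and $B^\ell b$ are non-zero, both $h(B^\ell a)$ and
$h(B^\ell b)$ increase strictly with $\ell$, and
$h(B^\ell a)<h(B^\ell b)$.
\end{lemma}

\begin{proof}
If $p=q$, take any basis $a,b$ of $E$ and extend the independent sequence
$a,b,Ba,Bb,\dots,B^{q-1}a,B^{q-1}b$ to a basis of $\C^d$.

Let $p<q$. Since $\dim_\C K_p(E)=2p$ and $\dim_\C K_{p+1}(E)=2p+1$, there
is a relation $\sum_{n=0}^pB^ny_n=0$ with $y_n\in E$ and $y_p\ne0$.
Complete $a:=y_p$ to a basis $a,b$ of $E$. The relation becomes
\[
 F(B)a+G(B)b=0\qquad\text{with polynomials satisfying}\qquad
 \deg G<\deg F=p.
\]
Here $G\ne0$. Otherwise the independent vectors $a,\dots,B^{p-1}a$ would
span $K(a)$, and $E$ would be degenerate.

The map $(P,Q)\mapsto P(B)a+Q(B)b$ sends the pairs of polynomials of
degree less than $q$ onto $K(E)$. Its kernel has complex dimension $q-p$,
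so it is spanned by the independent pairs $(z^nF,z^nG)$ with
$0\le n<q-p$. Consequently,
\[
 \mu\bigl(P(B)a+Q(B)b\bigr):=QF-PG\qquad(\deg P,\deg Q<q)
\]
is a well-defined linear map $\mu\colon K(E)\to\C[z]$.

We now build the ordered basis. Start with a basis of $\ker\mu$. Continue
with preimages of a basis of the range of $\mu$ whose degrees increase
strictly. Then complete to a basis of $\C^d$. For
$w\in K(E)\setminus\ker\mu$, we have $\deg\mu(w)=\deg\mu(w_{h(w)})$. The
heights of such vectors are therefore ordered like the degrees of their
images. The assertion follows from $\mu(B^\ell a)=-z^\ell G$ and
$\mu(B^\ell b)=z^\ell F$.
\end{proof}

Let $\mathcal R_{p,q}$ and $\mathcal D_{p,q}$ be the sets of pairs
$(u,v)\in\C^d\times\C^d$ that span a regular or a degenerate plane,
respectively, with indices $p\le q$.

\begin{lemma}[Counting planes]\label{lem:count}
For $s\ge1$, the set $\{a:\dim_\C K(a)=s\}$ has dimension at most $2ms$.
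Moreover, with $M_q:=\min\{d,(m+1)q\}$,
\[
 \dim(\mathcal R_{p,q}\cup\mathcal D_{p,q})\le4M_q
 \qquad\text{and}\qquad
 \dim\mathcal D_{p,q}\le2mp+2M_q+2.
\]
\end{lemma}

\begin{proof}
Splitting a polynomial $P\neq0$ into linear factors shows that
$\dim_\C\ker P(B)\le m\deg P$. If $\dim_\C K(a)=s$, then $P(B)a=0$ for a
monic divisor $P$ of degree $s$ of the characteristic polynomial of $B$.
There are finitely many such divisors, which proves the first claim.

Fix such an $a$, and suppose $\dim_\C K(a,b)=s+s'$. Passing to
$\C^d/K(a)$, we find a monic divisor $Q$ of degree $s'$ with
$Q(B)b\in K(a)$. Hence $b$ lies in one of finitely many subspaces of
complex dimension at most $\min\{d,ms'+s\}$. By (D1), the pairs $(a,b)$
with given $s$ and $s'$ form a set of dimension at most
\begin{equation}\label{eq:pairs}
 2ms+2\min\{d,ms'+s\}.
\end{equation}
For $s+s'=p+q\le2q$, this is at most $4(m+1)q$. Together with the trivial
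bound $4d$, this gives the first inequality.

After possibly exchanging its entries, a pair in $\mathcal D_{p,q}$ has
the form $(a+cb,b)$ with $c\in\C$, $s=p$ and $s'=q$. Adding two
dimensions for $c$ to \eqref{eq:pairs} gives the second inequality.
\end{proof}

\section{Exceptional Sampling Vectors}\label{sec:vectors}

As in \cite{BH21}, vanishing samples need special care. For $a\ne0$ and a
finite set $S$ of times, put
\[
 \rho(a,S):=\dim_\C\Span\{B^\ell a:\ell\in S\}.
\]
The following lemma takes over the role of the full-spark assumption. Its
first part is the only step towards Theorem~\ref{thm:main} that uses
invertibility.

\begin{lemma}[Vanishing samples]\label{lem:zeros}
Let $A$ be invertible, and let $r,L\ge1$.
\begin{itemize}
\item[(i)] If $\dim_\C K(a)=p\ge1$ and $S\subset\{0,\dots,k-1\}$, then
 $|S|\le\lceil k/p\rceil\,\rho(a,S)$.
\item[(ii)] There is a semialgebraic set $\Omega\subset(\C^d)^r$, whose
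 complement has positive codimension, with the following property. If
 $\Phi\in\Omega$, $a\ne0$ and $S_0,\dots,S_{r-1}\subset\{0,\dots,L-1\}$
 satisfy $\ip{B^\ell a}{\phi_j}=0$ for all $j$ and all $\ell\in S_j$,
 then
 \[
  \sum_{j=0}^{r-1}\rho(a,S_j)<m\dim_\C K(a).
 \]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Since $B$ is invertible, any $p$ consecutive vectors $B^\ell a$ are
independent. Hence $p$ consecutive times contain at most $\rho(a,S)$
elements of $S$, and $\lceil k/p\rceil$ such intervals cover $S$.

(ii) Fix $p\in\{1,\dots,d\}$ and the sets $S_j$. Let $X$ consist of all
$(a,\Phi)$ that satisfy the orthogonality relations, $\dim_\C K(a)=p$ and
$\sum_j\rho(a,S_j)\ge mp$. For fixed $a$, the admissible $\Phi$ have
codimension at least $2mp$. Lemma~\ref{lem:count} and (D1) give
$\dim X\le2rd$. The fibres over $\Phi$ are invariant under non-zero
complex multiples of $a$. By (D2), the projection of $X$ to $(\C^d)^r$
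has dimension at most $2rd-2$. Let $\Omega$ be the complement of the
union of these finitely many projections.
\end{proof}

Now fix a basis $u,v$ of a plane $E$ with indices $p\le q$, and let
$0\le k\le q$. For $y\in E$ and sampling vectors $\phi,\phi'$, we
abbreviate $y(\ell):=\ip{B^\ell y}{\phi}$ and
$y'(\ell):=\ip{B^\ell y}{\phi'}$. We consider
\begin{align*}
 Z&:=\bigl\{\phi\in\C^d:
   \operatorname{Im}\bigl(u(\ell)\overline{v(\ell)}\bigr)=0
   \text{ for }0\le\ell<k\bigr\},\\
 W&:=\bigl\{(\phi,\phi')\in\C^d\times\C^d:
   u(\ell)v'(\ell)=u'(\ell)v(\ell)\text{ for }0\le\ell<k\bigr\}.
\end{align*}
The first set governs uniqueness, and the second the recovery by
polarization. Let $a,b$ be the basis of $E$ from Lemma~\ref{lem:tri} or
from \eqref{eq:degbasis}. The \emph{pattern} of $\phi$ is the set
$S=\{0\le\ell<k:a(\ell)=0\}$.

\begin{lemma}[Codimension]\label{lem:codim}\leavevmode
\begin{itemize}
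\item[(i)] If $E$ is regular, then $\codim Z\ge k$ and $\codim W\ge2k$.
\item[(ii)] Let $E$ be degenerate, and put $c(S):=k-|S|+2\rho(a,S)$. The
 part of $Z$ with pattern $S$ has codimension at least $c(S)$. The part
 of $W$ with patterns $S,S'$ has codimension at least $c(S)+c(S')$.
\end{itemize}
\end{lemma}

\begin{proof}
In the basis $a,b$, the equations of $W$ read
$a(\ell)b'(\ell)=a'(\ell)b(\ell)$. Those of $Z$ read
$H(a(\ell),b(\ell))=0$ with a non-degenerate Hermitian form
\[
 H(\xi,\eta)=c_1|\xi|^2+\operatorname{Re}(c_2\xi\bar\eta)+c_3|\eta|^2.
\]
Non-degeneracy implies $(c_2,c_3)\ne(0,0)$. For fixed $\xi\ne0$, the
function $H(\xi,\cdot)$ is thus a non-zero real polynomial on $\C$, and
its zero set has dimension at most one.

(i) With the basis from Lemma~\ref{lem:tri}, we use the coordinates
$\xi_n:=\ip{w_n}{\phi}$, $n=1,\dots,d$. They depend real-linearly and
bijectively on $\phi$. For $w\ne0$, the number $\ip{w}{\phi}$ is a linear
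combination of $\xi_1,\dots,\xi_{h(w)}$ whose last coefficient is
non-zero. It suffices to treat each pattern $S$ of $\phi$ separately. The
sets
\[
 I:=\{h(B^\ell a):\ell\in S\},\qquad
 J:=\{h(B^\ell b):0\le\ell<k,\ \ell\notin S\}
\]
satisfy $|I|+|J|=k$.

Consider the points of $Z$ with pattern $S$ and prescribed
$\xi_1,\dots,\xi_{n-1}$. If $n\in I$, an equation $a(\ell)=0$ determines
$\xi_n$. If $n=h(B^\ell b)\in J$, then $a(\ell)\ne0$ is already
determined, because $h(B^\ell a)<n$. Hence $b(\ell)$, and with it
$\xi_n$, lies in a set of dimension at most one. Applying (D1) to the
successive coordinate projections, we obtain a codimension of at least
\[
 2|I|+|J\setminus I|\ge|I|+|J|=k.
\]

For $W$, we list the coordinates of $\phi$ first and the coordinates
$\xi_n'$ of $\phi'$ afterwards. As before, $\xi_n$ is determined by its
predecessors for $n\in I$. For $n=h(B^\ell b)\in J$, the equation
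$b'(\ell)=a'(\ell)b(\ell)/a(\ell)$ determines $\xi'_n$ from its
predecessors. The codimension is at least $2|I|+2|J|=2k$.

(ii) By \eqref{eq:degbasis}, the numbers
$a(0),\dots,a(p-1),b(0),\dots,b(q-1)$ are part of a coordinate system for
$\phi$. Every $a(\ell)$ is a linear function of the first $p$ of them,
and the pattern $S$ confines these $p$ coordinates to a subspace of
codimension $2\rho(a,S)$. Once they are fixed, each $\ell<k$ outside $S$
confines the coordinate $b(\ell)$ to a set of dimension at most one. This
gives $c(S)$.

For $W$, the two patterns contribute $2\rho(a,S)+2\rho(a,S')$. Once all
$a(\ell)$ and $a'(\ell)$ are fixed, each $\ell<k$ outside $S\cap S'$
imposes a non-trivial complex linear equation on $(b(\ell),b'(\ell))$.
These equations contribute
$2(k-|S\cap S'|)\ge(k-|S|)+(k-|S'|)$.
\end{proof}

\section{Recovery of All Signals}\label{sec:pr}

\subsection{Uniqueness and Reconstruction}

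We now compare the number of planes with the number of conditions they
impose. The vectors $f_n$ are those of \eqref{eq:samples}.

\begin{proposition}\label{prop:key}
Let $A$ be invertible and $r\ge4m+4$. For all $\Phi\in(\C^d)^r$ outside a
semialgebraic set of positive codimension, no linearly independent
$u,v\in\C^d$ satisfy
\begin{equation}\label{eq:herm}
 \operatorname{Im}\bigl(\ip{u}{f_n}\overline{\ip{v}{f_n}}\bigr)=0
 \qquad(0\le n<4d-4).
\end{equation}
If $r$ is even, the same holds for the system
\begin{equation}\label{eq:skew}
 \ip{u}{f_{2n}}\ip{v}{f_{2n+1}}=\ip{u}{f_{2n+1}}\ip{v}{f_{2n}}
 \qquad(0\le n<2d-2).
\end{equation}
\end{proposition}

\begin{proof}
Put $N:=4d-4$ and $L:=\lceil N/r\rceil$. Among $f_0,\dots,f_{N-1}$, the
vector $\phi_j$ is used at the times $0\le\ell<L_j$, where
$L_j\in\{L-1,L\}$ and $\sum_jL_j=N$. If $r$ is even, then
$L_{2j}=L_{2j+1}$, and the pairs in \eqref{eq:skew} are exactly
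$(A^\ell\phi_{2j},A^\ell\phi_{2j+1})$ with $\ell<L_{2j}$. We treat both
systems at once.

Take $\Omega$ from Lemma~\ref{lem:zeros}, and let $\mathcal P$ be one of
the finitely many non-empty sets $\mathcal R_{p,q}$, $\mathcal D_{p,q}$.
Let $X$ be the set of all $(u,v,\Phi)\in\mathcal P\times\Omega$ that
solve the system in question. We have to show that the projection $Y$ of
$X$ to $\Omega$ has dimension less than $2rd$.

Both $\mathcal P$ and the system are invariant under
$(u,v)\mapsto\e^{\I\theta}(u,v)g$ with $\theta\in\R$ and
$g\in\mathrm{GL}_2(\R)$. The matrices $\e^{\I\theta}g$ form a set of
dimension five, and $u,v$ are independent. Hence the fibres of $X\to Y$
have dimension at least five. Suppose that, for every
$(u,v)\in\mathcal P$, the solutions $\Phi\in\Omega$ have codimension at
least $\kappa$ in $(\C^d)^r$. Then (D1) and (D2) give
$\dim Y\le\dim\mathcal P+2rd-\kappa-5$. It therefore suffices to find
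such a $\kappa$ with
\begin{equation}\label{eq:goal}
 \dim\mathcal P\le\kappa+4.
\end{equation}

For $\phi_j$, we keep only the first $k_j:=\min\{L_j,q\}$ times. Put
$k:=\min\{L,q\}$ and $N_q:=\sum_jk_j=\min\{rq,N\}$. From $r\ge4m+4$ and
$r(L-1)\le N$, we get
\begin{equation}\label{eq:ineq}
 4M_q\le N_q+4\qquad\text{and}\qquad4m(k-1)\le N_q.
\end{equation}

\emph{Regular planes.} We apply Lemma~\ref{lem:codim}(i) to each vector
$\phi_j$, or to each pair $(\phi_{2j},\phi_{2j+1})$. These are separate
variables, so the codimensions add, and we may take $\kappa=N_q$. Now
\eqref{eq:goal} follows from $\dim\mathcal P\le4M_q$ and \eqref{eq:ineq}.

\emph{Degenerate planes.} Fix $(u,v)\in\mathcal D_{p,q}$ with the
corresponding vector $a$, and put $t:=\lceil k/p\rceil$. Split the
solutions $\Phi\in\Omega$ according to the patterns
$S_j\subset\{0,\dots,k_j-1\}$ of the $\phi_j$. By
Lemmas~\ref{lem:codim}(ii) and~\ref{lem:zeros}(i), each part has
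codimension at least
\[
 \sum_j\bigl(k_j-|S_j|+2\rho(a,S_j)\bigr)
 \ge N_q-(t-2)\sum_j\rho(a,S_j).
\]
If $t\le2$, we take $\kappa=N_q$ and conclude as in the regular case.

Let $t\ge3$. Every non-empty part satisfies $\sum_j\rho(a,S_j)<mp$ by the
choice of $\Omega$. We may thus take $\kappa=N_q-(t-2)mp$. Since
$tp\le2(t-1)p\le2(k-1)$, the second inequality in \eqref{eq:ineq} gives
$tmp\le N_q/2$. Lemma~\ref{lem:count} and the first inequality in
\eqref{eq:ineq} now yield
\[
 \dim\mathcal D_{p,q}\le2mp+\tfrac12N_q+4
 =\kappa+4+\bigl(tmp-\tfrac12N_q\bigr)\le\kappa+4.\qedhere
\]
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let $A\in\C^{d\times d}$ be any invertible matrix, let $m$ be the largest
geometric multiplicity of its eigenvalues, and let $r\ge4m+4$. For almost
all $\phi_0,\dots,\phi_{r-1}\in\C^d$, every $x\in\C^d$ is determined up
to global phase by the $4d-4$ samples
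\[
 |\ip{x}{A^\ell\phi_j}|\qquad(\ell\ge0,\ 0\le j<r,\ \ell r+j<4d-4).
\]
\end{theorem}

\begin{proof}
Combine Proposition~\ref{prop:key} with Lemma~\ref{lem:amb}.
\end{proof}

For the reconstruction, we polarize between two sampling vectors at the
same time. No phase has to be passed from one time to the next, so
vanishing samples do no harm. Turning such interference data into a
linear problem is also the idea of vectorial phase retrieval \cite{RDN}.

\begin{theorem}[Linear reconstruction]\label{thm:alg}
Let $A$ be invertible, let $r\ge4m+4$ be even, and let
$\alpha_1,\alpha_2\in\R$ with $\alpha_1-\alpha_2\notin\pi\mathbb Z$. For
almost all $\Phi$, every $x\in\C^d$ can be computed up to global phase
from the $8d-8$ samples
\[
 \bigl\{|\ip{x}{f_n}|\bigr\}_{n=0}^{4d-5}\ \cup\
 \bigl\{|\ip{x}{f_{2n}+\e^{\I\alpha_k}f_{2n+1}}|\bigr\}_{n=0,\,k=1}^{2d-3,\,2}
\]
by solving one homogeneous linear system of size $(2d-2)\times d$. These
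are dynamical samples for the $2r$ vectors $\phi_j$ and
$\phi_{2j}+\e^{\I\alpha_k}\phi_{2j+1}$.
\end{theorem}

\begin{proof}
Let $\Phi$ satisfy both conclusions of Proposition~\ref{prop:key}. The
$f_n$ span $\C^d$, so all samples vanish only for $x=0$. Let $x\ne0$.
Lemma~\ref{lem:pol}, with the angles $-\alpha_k$, provides for each $n$ a
unimodular multiple $(c_n,c_n')$ of $(\ip{x}{f_{2n}},\ip{x}{f_{2n+1}})$.
A vector $y$ solves
\[
 c_n\ip{y}{f_{2n+1}}-c_n'\ip{y}{f_{2n}}=0\qquad(0\le n<2d-2)
\]
if and only if $(x,y)$ solves \eqref{eq:skew}. The solution space is
therefore $\C x$. We pick a non-zero solution and scale it to match one
non-zero sample.
\end{proof}

In the setting of \cite{BH21}, the generator of the frame may be kept as
a sampling vector. The next statement covers every full-spark dynamical
frame with more than $d$ elements, since then $A\phi,\dots,A^d\phi$ is a
basis and $A$ is invertible.

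\begin{corollary}[Dynamical frames]\label{cor:frames}
Let $A$ be invertible, and let $\{A^\ell\phi\}_{\ell\ge0}$ span $\C^d$.
The conclusions of Theorems~\ref{thm:main} and~\ref{thm:alg} hold with
$r=8$, $\phi_0=\phi$ and almost all $\phi_1,\dots,\phi_7$. Only the times
$0\le\ell<\lfloor d/2\rfloor$ are used.
\end{corollary}

\begin{proof}
Since $A$ has a cyclic vector, $m=1$ and almost every vector is cyclic.
By Fubini's theorem, there is a cyclic $\psi_0$ such that
$(\psi_0,\dots,\psi_7)$ satisfies both conclusions of
Proposition~\ref{prop:key} for almost all $\psi_1,\dots,\psi_7$. Write
$\phi=T\psi_0$ with a polynomial $T$ in $A$. The range of $T$ contains
all $A^\ell\phi$, so $T$ is invertible. Passing from $\psi_j$ to
$\phi_j=T\psi_j$ replaces every $f_n$ by $Tf_n$. This preserves both
conclusions as well as null sets. Finally,
$\lceil(4d-4)/8\rceil=\lfloor d/2\rfloor$.
\end{proof}

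\subsection{Sharpness}

We use three known lower bounds for phase retrieval in $\C^n$, $n\ge2$.
At least $4n-3-2\log_2n$ vectors are always needed \cite{HMW}, see also
\cite{BCMN}. At least $4n-4$ are needed if $n-1$ is a power of two
\cite{CEHV}. Finally, there is a non-empty open set of families of $4n-5$
vectors that fail \cite[Thm.~1.2]{Li}. By the first two, the number of
samples in Theorem~\ref{thm:main} is optimal up to $2\log_2d$, and
exactly optimal if $d-1$ is a power of two. We turn to the number of
sampling vectors.

\begin{proposition}[Lower bounds]\label{prop:lower}
Let $A$ be arbitrary, and suppose that the infinite family
$\{A^\ell\phi_j:\ell\ge0,\ 0\le j<r\}$ does phase retrieval.
\begin{itemize}
\item[(i)] If $A$ is singular, then $r\ge2d-1$.
\item[(ii)] We have $r\ge4m-3-2\log_2m$. If the family does phase
 retrieval for almost all $\Phi$, then $r\ge4m-4$.
\item[(iii)] If $A$ is a direct sum of $m$ cyclic shifts of length
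 $n>3+2\log_2d$, then $r\ge4m$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Take $a\ne0$ with $Ba=0$, and suppose $r\le2d-2$. The $r$ real-linear
equations $\operatorname{Im}(\ip{a}{\phi_j}\overline{\ip{v}{\phi_j}})=0$
have a solution $v\notin\R a$. The signals $v\pm\I a$ have equal samples
at time zero and equal states afterwards. Hence $v+\I a=c(v-\I a)$ with
$|c|=1$ and $c\ne1$. This gives $v=-\I\frac{1+c}{1-c}\,a\in\R a$, a
contradiction.

(ii) The case $m=1$ is trivial. Let $V$ be an $m$-dimensional eigenspace
of $B$. On $V$, all samples are fixed multiples of those at time zero. So
the orthogonal projections of the $\phi_j$ do phase retrieval in $V$, and
the bounds from \cite{HMW} and \cite{Li} apply.

(iii) Here $d=mn$, and the family has at most $rn$ distinct members. Thus
$rn\ge4d-3-2\log_2d>(4m-1)n$.
\end{proof}

For every invertible $A$, the least $r$ for which the conclusion of
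Theorem~\ref{thm:main} holds therefore lies between $4m-4$ and $4m+4$. We
do not determine its exact value. By (iii), no scheme with three sampling
vectors can cover all dynamical frames when $d\ge10$. If a quadratic
observation time as in \cite{BH21} is accepted, four explicit vectors do.
The proof adapts the known method of measuring a holomorphic function on
two lines or circles \cite{Jam,BoHa,Wel}.

\begin{theorem}[Four sampling vectors]
Let $A$ be invertible, and let $\{A^\ell\phi\}_{\ell\ge0}$ span $\C^d$.
Write $A=\e^C$, where the distinct eigenvalues $\beta_j$ of $C$ have
imaginary parts in $[0,2\pi)$. Choose $\sigma>0$ with
$\sigma|\beta_j-\beta_k|<\pi$ for all $j,k$. Then every $x\in\C^d$ is
determined up to global phase by
\[
 |\ip{x}{A^\ell\e^{\tau C}\phi}|,\qquad
 0\le\ell<\lceil d^2/2\rceil,\qquad
 \tau\in\{0,\tfrac12,\I\sigma,\tfrac12+\I\sigma\}.
\]
\end{theorem}

\begin{proof}
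Put $F_x(t):=\ip{\e^{tC}\phi}{x}$. The map $x\mapsto F_x$ is
conjugate-linear and injective. Each $F_x$ is a combination of the
functions $t^n\e^{\beta_jt}$ with $n<d_j$, where $d_j$ is the algebraic
multiplicity of $\beta_j$.

Let $x$ and $y$ have the same samples. For $\tau\in\{0,\I\sigma\}$ and
real $t$, the difference $|F_x(t+\tau)|^2-|F_y(t+\tau)|^2$ is a
combination of the at most $d^2$ functions $t^n\e^{\gamma t}$ with
$\gamma=\beta_j+\bar\beta_k$ and $n<d_j+d_k-1$. It vanishes at
$t=0,\frac12,\dots,\frac{d^2-1}2$. Since $|\operatorname{Im}\gamma|<2\pi$,
distinct exponents give distinct nodes $\e^{\gamma/2}$. Confluent
Vandermonde matrices with distinct nodes are invertible, so the
difference vanishes identically. Thus $|F_x|=|F_y|$ on $\R$ and on
$\R+\I\sigma$.

It remains to show that $F_x$ and $F_y$ are linearly dependent. Suppose
not, and put $R:=F_y/F_x$ and $\omega:=2\I\sigma$. By the identity
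theorem,
\[
 R(t)\overline{R(\bar t)}=1=R(t+\omega)\overline{R(\bar t)},
\]
so $R$ has period $\omega$. Order the terms $t^n\e^{\beta t}$
lexicographically by
$(\operatorname{Re}\beta,\operatorname{Im}\beta,n)$, and choose a basis
$F,G$ of $\Span\{F_x,F_y\}$ whose leading terms differ in this order. As
a M\"obius transform of $R$, the quotient $F/G$ has period $\omega$, that
is, $F(t+\omega)G(t)=F(t)G(t+\omega)$. Let $P(t)\e^{\beta t}$ and
$Q(t)\e^{\beta't}$ be the parts of $F$ and $G$ with the largest
exponents. Comparing the coefficients of $\e^{(\beta+\beta')t}$ gives
\[
 \e^{\omega\beta}P(t+\omega)Q(t)=\e^{\omega\beta'}P(t)Q(t+\omega).
\]
The leading coefficients show $\e^{\omega(\beta-\beta')}=1$, so
$\beta=\beta'$ by the choice of $\sigma$. Then $P/Q$ is a periodic
rational function and hence constant. This contradicts the choice of $F$
and $G$.
\end{proof}

\end{document}
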